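# Inference for Stochastic Approximation beyond the Quadratic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic optimization and performative prediction both seek the root of an unknown map on $\mathbb R^d$ from $N$ noisy evaluations. Confidence intervals based on linearization can fail once $d$ exceeds $\sqrt N$. For i.i.d. estimating equations, the jackknife is known to extend this range to about $N^{2/3}$. We determine how large $d$ can be when the map is strongly monotone and has Hölder smoothness $s\ge2$.

First, we construct an estimator whose error in every fixed direction is $O(N^{-1/2}+(d/N)^{s/2})$. It yields asymptotically efficient confidence intervals when $d=o(N^{1-1/s})$. It observes no derivatives, evaluates each sample at a single parameter, and allows the data distribution to depend on that parameter.

Second, we prove that both the rate and the threshold are optimal. For analytic maps, we show that $d=o(N/\log^{12}N)$ is sufficient for efficiency and $d=o(N/\log^2N)$ is necessary.

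## 1 Introduction

Many learning tasks amount to finding a parameter at which some average vanishes. A lender, for example, adjusts a scoring rule until retraining on the applicants it attracts no longer changes it. The rule may have thousands of weights, while the question of interest concerns just one of them.

Mathematically, this is the model of Robbins and Monro (1951). The learner chooses $\theta\in\mathbb R^d$ and observes

$$Y=F(\theta)+\xi,\qquad \mathbb E\xi=0,\qquad \operatorname{Cov}(\xi)=\Sigma(\theta).\tag{1}$$

The map $F$ is unknown, and the target is its root $\theta^*$. In stochastic optimization, $Y=\nabla_\theta\ell(z;\theta)$ for a fresh data point $z$. In performative prediction (Perdomo et al., 2020), the law of $z$ also depends on $\theta$, and $\theta^*$ is the stable point.

Inference in fixed dimension is well understood. Under regularity conditions, averaged stochastic approximation satisfies

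$$\frac{\sqrt N\,\langle u,\hat\theta-\theta^*\rangle}{\sigma_u}\xrightarrow{D}\mathcal N(0,1),\qquad \sigma_u^2=u^\top A_*^{-1}\Sigma(\theta^*)A_*^{-\top}u,\tag{2}$$

where $A_*=DF(\theta^*)$. This variance is optimal (Polyak and Juditsky, 1992; Cutler et al., 2024).

When $d$ grows, the estimation error has Euclidean norm of order $\sqrt{d/N}$. The curvature of $F$ can then create a bias of order $d/N$, which dominates $N^{-1/2}$ when $d\gg\sqrt N$. Lin et al. (2024) call this the *quadratic barrier*. They show that it affects plug-in Z-estimators, and that the jackknife works up to roughly $d=N^{2/3}$. The jackknife evaluates the same data at many parameters, which model (1) does not permit. This leaves the following question.

> How large can $d$ be if (2) is to hold for some estimator that sees only noisy values of $F$?

**Our contributions.**

(1). We construct an estimator with directional error $O(N^{-1/2}+(d/N)^{s/2})$ (Theorem 3.7). This bound needs smoothness only of the mean $F$, and the noise needs only a bounded covariance. Under standard additional conditions on the noise, we obtain (2) and data-driven confidence intervals for $d=o(N^{1-1/s})$. For analytic $F$, the range is $d=o(N/\log^{12}N)$ (Corollary 3.9).

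(2). We prove matching lower bounds for every fixed $s\ge2$, with no logarithmic gap (Theorems 4.1 and 4.2). They hold even for gradient fields with Gaussian noise. For analytic maps, efficiency requires $d=o(N/\log^2N)$.

Together, these results answer the question exactly for Hölder maps, and up to logarithmic factors for analytic maps.

### 1.1 Related Work

**Estimating equations in growing dimension.** Classical results include Portnoy (1988) and He and Shao (2000). Bias corrections reach about $d=N^{2/3}$ for linear projection parameters (Chang et al., 2023) and for general Z-estimators (Lin et al., 2024). Our range is larger as soon as $s>3$. The assumptions are not nested, since we ask for more derivatives of the mean and for none of the individual observations. Higher-order influence functions (Robins et al., 2008) and higher-order orthogonality (Mackey et al., 2018; Bonhomme et al., 2024) remove further bias terms by using the known form of a likelihood or moment function.

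**Smooth functionals.** The rate $N^{-1/2}+(d/N)^{s/2}$ is established for estimating a *known* smooth function of a Gaussian mean, and in related models (Nemirovski, 2000; Koltchinskii and Zhilova, 2021; Koltchinskii, 2022). We use an idea from that literature: insert independent estimates into the arguments of a Taylor term (see also Koltchinskii and Li, 2023). In model (1), the function and its derivatives are unknown, and the target is defined implicitly. We show that this does not change the Hölder rate.

**Inference with decision-dependent data.** Cutler et al. (2024), Li et al. (2025), Zhang et al. (2026) and Gao et al. (2026) develop inference under performativity. To our knowledge, none of these works identifies the admissible growth of $d$. Li et al. estimate derivatives by deploying a perturbed parameter along each of the $d$ coordinates. We also use perturbed deployments, but only along directions that the estimator needs. For fixed $s$, our estimator makes $O(\log(N/d))$ deployments in total.

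**Algorithmic tools.** High-order finite differences in stochastic approximation go back to Fabian (1967). Agarwal et al. (2017) invert a Hessian by a Neumann series with independent samples. Our pilot uses the median selection rule of Nemirovski and Yudin (1983). Our intervals use independent replicates, as in Ibragimov and Müller (2010).

## 2 Background

**The query model.** Let $\mathcal B_\rho$ be the closed ball of radius $\rho$ around the origin. An estimator makes at most $N$ adaptive queries in $\mathcal B_2$. Given the past, the answer at $\theta$ has a law that depends only on $\theta$ and satisfies (1).

**Two norms.** For a random vector $X$, define the strong and weak norms

$$\|X\|_{\rm st}=(\mathbb E|X|^2)^{1/2},\qquad \|X\|_{\rm wk}=\sup_{|u|=1}\big(\mathbb E\langle u,X\rangle^2\big)^{1/2}.$$

The mean of $N$ standard Gaussian vectors has strong norm $\sqrt{d/N}$ and weak norm $N^{-1/2}$. Inference needs control of the weak norm. A nonlinear map can destroy that control, but a multilinear map with independent arguments preserves it.

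**Lemma 2.1.** *If $T$ is $k$-linear and $X_1,\dots,X_k$ are independent, then for each $i$,*

$$\|T[X_1,\dots,X_k]\|_{\rm st}\le\|T\|\prod_l\|X_l\|_{\rm st},\qquad \|T[X_1,\dots,X_k]\|_{\rm wk}\le\|T\|\,\|X_i\|_{\rm wk}\prod_{l\ne i}\|X_l\|_{\rm st}.$$

*Proof.* The first bound follows by factoring the second moment. For the second, condition on all arguments except $X_i$. For a unit vector $u$, we then have $\langle u,T[X_1,\dots,X_k]\rangle=\langle v,X_i\rangle$, where $v$ is fixed and $|v|\le\|T\|\prod_{l\ne i}|X_l|$. ∎

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|T\|$ for the supremum of $|T[v_1,\dots,v_k]|$ over unit vectors. Positive constants $c,C$ may change from line to line. They depend only on the constant $L$ introduced below, and in particular not on $d$, $N$ or $s$. Logarithms are natural.

## 3 Inference beyond the Quadratic Barrier

We state the assumptions, describe the estimator, and give its guarantees. Proofs are in Appendix A.1.

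**Assumption 3.1** (The class $\mathcal F_s$). Fix $L\ge6$. Let $s\ge2$ and $p=\lceil s\rceil-1$. The map $F$ has a root $\theta^*\in\mathcal B_1$, and the following hold for all $\theta,\theta'\in\mathcal B_2$.

(a). (*Strong monotonicity*) $\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge|\theta-\theta'|^2$.

(b). (*Smooth mean*) The tensors $T_k(\theta)=D^kF(\theta)/k!$ satisfy $\|T_k(\theta)\|\le L^k$ for $1\le k\le p$, and
$$\|T_p(\theta)-T_p(\theta')\|\le L^s|\theta-\theta'|^{s-p}.$$

(c). (*Bounded covariance*) $\Sigma(\theta)\preceq L^2I$.

The *analytic class* $\mathcal F_{\rm an}$ replaces (b) by $\|T_k(\theta)\|\le L^k$ for all $k\ge1$.

**Remark 3.2.** Other radii and monotonicity constants are handled by rescaling. Condition (b) makes $DF$ Lipschitz with constant $2L^2$. It also bounds the remainder of the degree-$p$ Taylor polynomial at displacement $v$ by $(L|v|)^s$. For every integer $s\ge2$, an instance in $\mathcal F_{\rm an}$ belongs to $\mathcal F_s$ with constant $2L$.

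### 3.1 The Estimator

Choose $\varepsilon\in(0,1/2]$. With $C_0$ a sufficiently large constant depending only on $L$, set

$$m=\frac{\varepsilon N}{C_0s^3},\qquad h=\frac{C_0s^6}{\varepsilon^2}\sqrt{\frac dN},\qquad n=\lceil(1-\varepsilon)N\rceil.\tag{3}$$

The main sample has size $n$. Auxiliary computations use budgets based on $m$ and perturbations based on $h$.

**A pilot.** We first locate the root in Euclidean norm.

**Lemma 3.3.** *Suppose $m\ge d$. Using at most $Csm$ observations, one can compute $\theta_0\in\mathcal B_1$ such that $\Delta=|\theta_0-\theta^*|$ satisfies $(\mathbb E\Delta^{2s})^{1/(2s)}\le C\sqrt{d/m}$.*

From now on, write $T_k=T_k(\theta_0)$ and $A=DF(\theta_0)$. Strong monotonicity gives $\|A^{-1}\|\le1$. The next three lemmas are conditional on $\theta_0$.

**Probes.** We never estimate a whole tensor $T_k$. We estimate its value on given vectors by finite differences.

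**Lemma 3.4.** *Let $1\le k\le p$, $0<\eta\le1$ and $M>0$. There is a procedure $\mathrm{Probe}(v_1,\dots,v_k;\eta,M)$ that uses at most $M+2^k(p+2)$ observations at no more than $2^k(p+2)$ points. Its error $E$ as an estimate of $T_k[v_1,\dots,v_k]$ satisfies*

$$\|E\|_{\rm wk}\le\Big(\frac{8s}{\eta}\Big)^k\Big(\frac L{\sqrt M}+(L\eta)^s\Big)\prod_l|v_l|.$$

*The same bound holds for $\|E\|_{\rm st}$ with $L\sqrt{d/M}$ in place of $L/\sqrt M$.*

**Linear systems.** A sequence of probes with $k=1$ applies $A^{-1}$ to a vector. Put

$$\omega=\frac L{\sqrt m}+(Lh)^s.$$

**Lemma 3.5.** *Suppose $h\le c$ and $s\sqrt{d/m}\le ch$ for a sufficiently small $c$. There is a procedure $\mathrm{Solve}(b)$, using at most $Csm$ observations, such that*

$$\|\mathrm{Solve}(b)\|_{\rm st}\le C|b|,\qquad \|\mathrm{Solve}(b)-A^{-1}b\|_{\rm wk}\le\frac{Cs\omega}{h}|b|.$$

**A series for the root.** Formal inversion of the Taylor expansion of $F$ gives

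$$e_1=-A^{-1}F(\theta_0),\qquad e_j=-A^{-1}\sum_{k=2}^j\ \sum_{j_1+\dots+j_k=j}T_k[e_{j_1},\dots,e_{j_k}]\quad(2\le j\le p),\tag{4}$$

where the indices $j_l$ are positive integers.

**Lemma 3.6.** $\big|\theta_0+\sum_{j=1}^pe_j-\theta^*\big|\le(C\Delta)^s$.

**Independent arguments.** To apply Lemma 2.1 to (4), the arguments of each tensor must be estimated independently. Recomputing every argument from scratch would take exponentially many calls to Solve. We instead index the estimates by the intervals $I\subseteq\{1,\dots,p\}$, as in the dynamic program for context-free parsing.

Process the intervals in order of increasing length, always with fresh observations.

- If $|I|=1$, let $\hat b_I$ be the mean of $\lceil m\rceil$ observations at $\theta_0$.
- If $|I|\ge2$, let
$$\hat b_I=\sum_{(I_1,\dots,I_k)}\mathrm{Probe}(\hat e_{I_1},\dots,\hat e_{I_k};\,h,\,m/s^k).$$
The sum is over all partitions of $I$ into $k\ge2$ consecutive intervals.
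- In both cases, set $\hat e_I=-\mathrm{Solve}(\hat b_I)$.

The vector $\hat e_I$ estimates $e_{|I|}$. It depends only on the observations collected for subintervals of $I$. Given $\theta_0$, estimates for disjoint intervals are therefore independent.

Finally, let $\bar Y$ be the mean of $n$ fresh observations at $\theta_0$, and output

$$\hat\theta=\theta_0-\mathrm{Solve}(\bar Y)+\sum_{j=2}^p\hat e_{\{1,\dots,j\}}.\tag{5}$$

**Theorem 3.7** (Linear expansion). *Under Assumption 3.1, suppose $h\le1/C_0$ and $\varepsilon N\ge C_04^s$. Then (5) uses at most $N$ observations. With $\bar\xi=\bar Y-F(\theta_0)$,*

$$\big\|\hat\theta-\theta^*+A_*^{-1}\bar\xi\big\|_{\rm wk}\le\frac{C(\varepsilon+h)}{\sqrt N}+(Ch)^s.$$

*For fixed $s$, the query point changes $O(\log(N/d))$ times.*

### 3.2 Confidence Intervals

A normal limit requires a little more from the noise.

**Assumption 3.8.** At every query point, $\mathbb E\langle u,\xi\rangle^4\le L^4$ for all unit vectors $u$. Moreover, $\Sigma(\theta^*)\succeq L^{-2}I$ and $\|\Sigma(\theta)-\Sigma(\theta^*)\|\le\varpi(|\theta-\theta^*|)$, where $\varpi$ is a fixed modulus of continuity.

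Let $d=d_N$. We call a sequence of estimators *efficient over a class* if (2) holds along every sequence of unit vectors and every sequence of instances in the class that satisfy Assumption 3.8.

Run (5) independently $B$ times, each with budget $\lfloor N/B\rfloor$ and $\varepsilon=1/B$. Let $\bar\theta$ be the average of the outputs. Let $S_u^2$ be the sample variance of their inner products with $u$.

**Corollary 3.9** (Efficient inference). *Suppose Assumptions 3.1 and 3.8 hold with $2\le s\le1+\frac14\log N$, where $s$ may depend on $N$. Suppose also that*

$$\kappa:=\frac{N^{1-1/s}}{s^{12}d}\to\infty.$$

*Choose $B\to\infty$ with $B\le\kappa^{1/8}$. Then $\bar\theta$ is efficient. For fixed $\delta\in(0,1)$, with $z_{1-\delta/2}$ the standard normal quantile, the interval*

$$\langle u,\bar\theta\rangle\pm z_{1-\delta/2}\,S_u/\sqrt B$$

*covers $\langle u,\theta^*\rangle$ with probability tending to $1-\delta$. Its half-length is $(1+o_P(1))\,z_{1-\delta/2}\,\sigma_u/\sqrt N$.*

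*In particular, efficient inference is possible over $\mathcal F_s$, for fixed $s$, when $d=o(N^{1-1/s})$. It is possible over $\mathcal F_{\rm an}$ when $d=o(N/\log^{12}N)$.*

## 4 Limits of Inference in High Dimensions

The lower bounds rest on one observation. With $N$ samples in high dimension, a learner is unlikely ever to query within distance $c\sqrt{d/N}$ of the root. A change to $F$ concentrated inside that ball moves the root while barely affecting the data. Proofs are in Appendix A.2.

**Theorem 4.1** (Minimax rate). *For fixed $s\ge2$ and all $1\le d\le N$,*

$$\inf_{\hat\theta}\ \sup_{\mathcal F_s}\ \|\hat\theta-\theta^*\|_{\rm wk}\asymp\frac1{\sqrt N}+\Big(\frac dN\Big)^{s/2},$$

*with constants depending only on $s$ and $L$. The lower bound already holds for the first coordinate.*

**Theorem 4.2** (Necessary dimension conditions). *Let $d=d_N\le N$.*

(a). *For fixed $s\ge2$, an efficient sequence of estimators over $\mathcal F_s$ exists only if $d=o(N^{1-1/s})$.*

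(b). *An efficient sequence over $\mathcal F_{\rm an}$ exists only if $d=o(N/\log^2N)$.*

(c). *If $d\log^2N/N\to\infty$, no estimator of the first coordinate is uniformly $\sqrt N$-consistent over $\mathcal F_{\rm an}$.*

All hard instances are gradients of strongly convex functions, observed with $\mathcal N(0,I)$ noise. These lower bounds concern the query model. They do not restrict a learner who also knows the form of the estimating function.

## 5 Examples

In each example, the root is assumed to have bounded norm, and we rescale as in Remark 3.2.

**Performative prediction.** Suppose the loss is $\gamma_0$-strongly convex in $\theta$ and its gradient is $\beta_0$-Lipschitz in $z$. Suppose the distribution map is $\epsilon_0$-Lipschitz in Wasserstein-1 distance, with $\epsilon_0\beta_0<\gamma_0$. Kantorovich duality shows that
$$F(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}\nabla_\theta\ell(z;\theta)$$
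is strongly monotone with constant $\gamma_0-\epsilon_0\beta_0$. Our results apply to the stable point whenever this mean response and its noise satisfy the remaining assumptions. No model of $\mathcal D(\theta)$ is fitted.

**Misspecified logistic regression.** Let $Y=x(g(x^\top\theta)-y)$, where $g$ is the logistic function and $y\in\{0,1\}$ has an arbitrary conditional law. Suppose $\mathbb Exx^\top=I$ and the one-dimensional marginals of $x$ are uniformly sub-Gaussian.

The derivatives of $g$ are bounded, so Hölder's inequality gives Assumption 3.1(b) for each fixed $s$, with $L$ independent of $d$. Restricting the Hessian integral to $\{|x^\top\theta|\le K\}$, for a large constant $K$, gives strong monotonicity. The fourth moments are bounded and $\Sigma$ is Lipschitz. If $\Sigma(\theta^*)$ is uniformly nondegenerate, efficient inference is therefore possible for $d\le N^{1-a}$, for any fixed $a>0$.

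**Quantile regression.** Take the same design and let $Y=x(\mathbf 1\{y\le x^\top\theta\}-q)$. This observation is discontinuous in $\theta$, but its mean can be smooth. Suppose that, uniformly in $x$, the conditional distribution function of $y-x^\top\theta^*$ has bounded Hölder norm of order $s$, and its density is bounded below on compact intervals. The same calculations give efficient inference for $d=o(N^{1-1/s})$.

## 6 Conclusion

For strongly monotone maps of smoothness $s\ge2$, efficient inference from noisy evaluations is possible exactly when $d=o(N^{1-1/s})$. For analytic maps, we have not determined the exact power of the logarithm, which our bounds place between $2$ and $12$. The estimator uses known values of $s$ and $L$, and its constants have not been optimized for practical use.

## A Theoretical Details

### A.1 Details of Section 3: The Estimator and Its Limit

The constants in Lemmas 3.3–3.6 do not depend on $C_0$, which is chosen last.

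#### A.1.1 The pilot

*Proof of Lemma 3.3.* Put $q=1-L^{-2}$. Since $F$ is strongly monotone and $L$-Lipschitz, the map $\theta\mapsto\theta-F(\theta)/L^2$ is $\sqrt q$-Lipschitz.

Let $\tau$ be the least nonnegative integer with $q^\tau\le d/m$. Starting from $x_0=0$, iterate

$$x_{t+1}=\operatorname{Proj}_{\mathcal B_1}\big(x_t-\bar Y_t/L^2\big),\qquad 0\le t<\tau,$$

where $\bar Y_t$ averages $n_t=\lceil mq^{(\tau-t)/2}\rceil$ observations at $x_t$. Then

$$\mathbb E|x_{t+1}-\theta^*|^2\le q\,\mathbb E|x_t-\theta^*|^2+d/n_t.$$

Summing geometric series gives $\mathbb E|x_\tau-\theta^*|^2\le Cd/m$ and $\sum_tn_t\le Cm$.

Make $K=4(p+1)$ independent runs. Around each output, take the smallest ball that contains more than half of the outputs. Let $\theta_0$ be a center with the least radius.

Suppose more than half of the outputs lie within $t$ of $\theta^*$. The selected ball then has radius at most $2t$ and contains one of them, so $\Delta\le3t$. Markov's inequality and a union bound give

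$$\mathbb P(\Delta>3t)\le2^K\Big(\frac{Cd}{mt^2}\Big)^{K/2}.$$

Integrating this tail bounds the $L^{K/2}$ norm of $\Delta$ by $C\sqrt{d/m}$. Finally, $K/2\ge2s$. ∎

#### A.1.2 Probes

*Proof of Lemma 3.4.* Let $P$ be a real polynomial of degree at most $p$ with $|P|\le1$ on $[-1,1]$. Bernstein's growth inequality states that
$$|P(z)|\le\max_\pm\big|z\pm\sqrt{z^2-1}\big|^p$$
for complex $z$. On $|z|=1/p$, the right side is at most $(p^{-1}+\sqrt{1+p^{-2}})^p\le\mathrm e$. By Cauchy's estimate, the coefficient of $t^k$ in $P$ has absolute value at most $\mathrm ep^k$.

The dual unit ball of this $(p+1)$-dimensional space of polynomials is the convex hull of the signed point evaluations. Carathéodory's theorem therefore gives $p+2$ nodes $t_i\in[-1,1]$ and weights $c_i$ such that

$$\sum_i|c_i|\le\mathrm ep^k,\qquad \sum_ic_it_i^j=\mathbf 1\{j=k\}\quad(0\le j\le p).$$

If some $v_l=0$, the probe returns zero. Otherwise, for $\sigma\in\{\pm1\}^k$, define

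$$v_\sigma=\frac1k\sum_l\sigma_l\frac{v_l}{|v_l|},\qquad a_{\sigma,i}=\frac{k^k}{2^kk!}\,\sigma_1\cdots\sigma_k\,c_i.$$

Then $|v_\sigma|\le1$ and $\|a\|_1\le\mathrm e^{k+1}p^k\le(8s)^k$. For each nonzero weight, let $\bar Y_{\sigma,i}$ average $\lceil M|a_{\sigma,i}|/\|a\|_1\rceil$ observations at $\theta_0+\eta t_iv_\sigma\in\mathcal B_2$. The probe returns

$$\eta^{-k}\Big(\prod_l|v_l|\Big)\sum_{\sigma,i}a_{\sigma,i}\bar Y_{\sigma,i}.$$

Suppose each $\bar Y_{\sigma,i}$ is replaced by the degree-$p$ Taylor polynomial of $F$. The sum over $i$ then isolates the term of degree $k$. The polarization identity

$$\sum_\sigma\sigma_1\cdots\sigma_k\,T_k\Big[\sum_l\sigma_lw_l,\dots,\sum_l\sigma_lw_l\Big]=2^kk!\,T_k[w_1,\dots,w_k]$$

shows that the output would be exactly $T_k[v_1,\dots,v_k]$.

In the weighted sum, the Taylor remainders contribute at most $\|a\|_1(L\eta)^s$. The noise is centered, with covariance at most $L^2\|a\|_1^2I/M$. This proves both error bounds. The counts follow from the construction. ∎

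#### A.1.3 Linear systems

*Proof of Lemma 3.5.* Put $J=I-A/L^2$ and $\gamma=1/(8L^2)$. Then $\|J\|\le\sqrt{1-L^{-2}}\le1-4\gamma$.

We sum a Neumann series. Later terms are smaller, so they can tolerate wider probes with fewer samples. Let $g_t=(1+\gamma)^{t/s}$, and let $\tau$ be the least integer with $g_\tau\ge h^{-1/2}$. Define

$$y_0=b/L^2,\qquad y_{t+1}=y_t-L^{-2}\,\mathrm{Probe}(y_t;\,hg_t,\,m/g_t^2),\qquad \mathrm{Solve}(b)=\sum_{t<\tau}y_t.$$

For $t<\tau$, the probe radius is at most $\sqrt h$. Let $\zeta_t=y_{t+1}-Jy_t$. Conditional on $y_t$, Lemma 3.4 gives

$$\|\zeta_t\|_{\rm st}\le8s\Big(\frac{L\sqrt{d/m}}h+L(L\sqrt h)^{s-1}\Big)|y_t|\le\gamma|y_t|,\qquad \|\zeta_t\|_{\rm wk}\le\frac{8s\omega}h(1+\gamma)^t|y_t|.$$

The bound by $\gamma|y_t|$ uses the hypotheses and the inequality $sx^{s-1}\le2x$, valid for $s\ge2$ and $0\le x\le1/2$.

It follows that $\|y_t\|_{\rm st}\le(1-3\gamma)^t|b|$, which proves the first claim. Telescoping gives

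$$\mathrm{Solve}(b)-A^{-1}b=L^2A^{-1}\Big(\sum_{t<\tau}\zeta_t-y_\tau\Big).$$

Since $(1+\gamma)(1-3\gamma)\le1-2\gamma$, the weak norms of the $\zeta_t$ sum to at most $Cs\omega|b|/h$. Also,
$$\|y_\tau\|_{\rm st}\le(1+\gamma)^{-2\tau}|b|\le h^s|b|\le\omega|b|.$$
This proves the second claim.

Each budget satisfies $m/g_t^2\ge mh^2\ge s^2/c^2\ge2(p+2)$. The number of observations is thus at most $2m\sum_tg_t^{-2}\le Csm$. The number of probes is $\tau\le Cs\log(1/h)$. ∎

By conditioning on the input, the lemma also holds for random $b$, with $\|b\|_{\rm st}$ in place of $|b|$.

#### A.1.4 The series

We use the following counting bound twice.

**Lemma A.1.** *Let $\beta\ge1$. Suppose nonnegative numbers satisfy $x_1\le a$ and*

$$x_j\le\sum_{k=2}^j\beta^k\sum_{j_1+\dots+j_k=j}x_{j_1}\cdots x_{j_k}\qquad(j\ge2).$$

*Then $x_j\le a(16\beta^2a)^{j-1}$.*

*Proof.* Unfolding the recursion gives a sum over rooted ordered trees with $j$ leaves, in which every internal vertex has at least two children. Such a tree has at most $2j-2$ edges, so it contributes at most $a^j\beta^{2j-2}$. The number of ordered trees with $i\ge1$ edges is a Catalan number, and is at most $4^{i-1}$. Hence there are at most $16^{j-1}$ trees in the sum. ∎

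*Proof of Lemma 3.6.* Let $(x_j)_{j\ge1}$ satisfy the recursion of Lemma A.1 with equality, with $x_1=L\Delta$ and $\beta=L$. Put $z=16L^3\Delta$. Then $x_j\le z^j$ for all $j$, and $|e_j|\le x_j$ for $j\le p$. Write $v=\sum_{j\le p}e_j$.

If $z\ge1/2$, then $|\theta_0+v-\theta^*|\le(p+1)(2z)^s\le(4z)^s$.

If $z<1/2$, then $|v|\le2z<1$, so $\theta_0+v\in\mathcal B_2$. Expand

$$F(\theta_0)+Av+\sum_{k=2}^pT_k[v,\dots,v]$$

and group the terms by the sum of their indices, assigning index one to $F(\theta_0)$. By (4), the groups with index at most $p$ vanish. The group with index $j>p$ has norm at most $x_j$. Adding the Taylor remainder gives

$$|F(\theta_0+v)|\le2z^{p+1}+(2Lz)^s\le(C\Delta)^s.$$

Strong monotonicity gives $|\theta_0+v-\theta^*|\le|F(\theta_0+v)|$. ∎

#### A.1.5 The linear expansion

*Proof of Theorem 3.7.* Define

$$\alpha_0=\frac{\sqrt{d/m}}h=\frac{\varepsilon^{3/2}}{\sqrt{C_0}\,s^{9/2}},\qquad \alpha=\alpha_0+\frac\Delta h.$$

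For large $C_0$, the hypotheses of Lemmas 3.3 and 3.5 hold. So do the inequalities

$$s\alpha_0\le1,\qquad L\sqrt{d/m}+(Lh)^s\le h\le1.\tag{6}$$

In Steps 1 and 2, all norms are conditional on $\theta_0$.

**Step 1: The interval estimates.** The law of $\hat e_I$ depends only on $j=|I|$. Set

$$x_j=\frac{|e_j|+\|\hat e_I\|_{\rm st}}h+\frac{\alpha_0}\omega\|\hat e_I-e_j\|_{\rm wk},\qquad b_j=-Ae_j.$$

Lemma 3.5 gives
$$\|\hat e_I-e_j\|_{\rm wk}\le\|\hat b_I-b_j\|_{\rm wk}+\frac{Cs\omega}{h}\|\hat b_I\|_{\rm st}.$$
Together with the strong bound of that lemma and $s\alpha_0\le1$, this yields

$$x_j\le\frac{|b_j|+C\|\hat b_I\|_{\rm st}}h+\frac{\alpha_0}\omega\|\hat b_I-b_j\|_{\rm wk}.\tag{7}$$

For $j=1$, both $|b_1|$ and $\|\hat b_I\|_{\rm st}$ are at most $Lh\alpha$, and $\|\hat b_I-b_1\|_{\rm wk}\le\omega$. Hence $x_1\le C\alpha$.

For $j\ge2$, fix a partition $(I_1,\dots,I_k)$ with lengths $j_1,\dots,j_k$. Write

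$$\Pi=\prod_lx_{j_l},\qquad U=T_k[e_{j_1},\dots,e_{j_k}],\qquad \hat U=T_k[\hat e_{I_1},\dots,\hat e_{I_k}].$$

The arguments of $\hat U$ are independent. Apply Lemma 2.1, replacing one argument at a time for the difference. This gives

$$|U|+\|\hat U\|_{\rm st}\le2L^kh^k\,\Pi,\qquad \|\hat U-U\|_{\rm wk}\le kL^kh^{k-1}\frac\omega{\alpha_0}\,\Pi.$$

Let $E$ be the error of the corresponding probe as an estimate of $\hat U$. Apply Lemma 3.4 conditional on the arguments, and then factor their second moments by independence. With budget $m/s^k$ and (6), we obtain

$$\|E\|_{\rm st}\le(8s^{3/2})^kh\,\Pi,\qquad \|E\|_{\rm wk}\le(8s^{3/2})^k\omega\,\Pi.$$

Sum these bounds over the partitions and insert them into (7). The result is the recursion of Lemma A.1 with $\beta=Cs^{3/2}$. Therefore

$$\|\hat e_I-e_j\|_{\rm wk}\le\frac{C\omega\alpha}{\alpha_0}(Cs^3\alpha)^{j-1}.\tag{8}$$

**Step 2: The leading term.** Since $n\ge m$, we have $\|\bar Y\|_{\rm st}\le Lh\alpha$. Also, $-A^{-1}\bar Y=e_1-A^{-1}\bar\xi$. Lemma 3.5 gives

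$$\big\|-\mathrm{Solve}(\bar Y)-e_1+A^{-1}\bar\xi\big\|_{\rm wk}\le Cs\omega\alpha.$$

Because $\|A^{-1}-A_*^{-1}\|\le2L^2\Delta$, we also have $\|(A^{-1}-A_*^{-1})\bar\xi\|_{\rm wk}\le C\Delta/\sqrt N$. Combining these bounds with (8) and Lemma 3.6,

$$\big\|\hat\theta-\theta^*+A_*^{-1}\bar\xi\big\|_{\rm wk}\le(C\Delta)^s+\frac{C\Delta}{\sqrt N}+Cs\omega\alpha+\frac{C\omega\alpha}{\alpha_0}\sum_{j=2}^p(Cs^3\alpha)^{j-1}.\tag{9}$$

**Step 3: Averaging over the pilot.** The unconditional weak norm is at most the $L^2$ norm of the right side of (9). Lemma 3.3 gives $\|\alpha\|_{L^{2s}}\le C\alpha_0$ and $\|\Delta\|_{L^{2s}}\le Ch$.

Since $s^3\alpha_0\le C_0^{-1/2}$, the resulting geometric series has ratio at most $1/2$ for large $C_0$. The weak norm is thus at most

$$(Ch)^s+\frac{Ch}{\sqrt N}+Cs^3\alpha_0\,\omega.$$

By (3), $s^3\alpha_0/\sqrt m=\varepsilon/\sqrt N$. This proves the error bound.

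**Step 4: Counting.** There are at most $s^2$ intervals, and each has one call to Solve. The remaining probes for an interval of length $j\ge2$ use at most

$$\sum_{k=2}^j\binom{j-1}{k-1}\Big(\frac m{s^k}+2^k(p+2)\Big)\le2m+3^j(p+2)$$

observations. Including the pilot, the singleton means and the final call to Solve, the auxiliary total is at most $Cs^3m+C4^s$. For large $C_0$, this is at most $\varepsilon N-1\le N-n$.

For fixed $s$, the pilot and each call to Solve use $O(\log(N/d))$ batches. There is a bounded number of such calls and of other batches. ∎

#### A.1.6 Confidence intervals

*Proof of Corollary 3.9.* Put $N'=\lfloor N/B\rfloor$. In each replicate,

$$h\le CB^{5/2}\kappa^{-1/2}N^{-1/(2s)}.$$

Since $B\le\kappa^{1/8}$, both $\sqrt B\,h$ and $\sqrt N(Ch)^s$ tend to zero. Moreover, $\varepsilon N'\ge N^{3/4}/2$ and $4^s\le4N^{0.35}$. Theorem 3.7 therefore applies for large $N$.

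Assumption 3.8 and $\|A_*\|\le L$ give $\sigma_u\ge L^{-2}$. The output $\hat\theta_i$ of replicate $i$ thus satisfies

$$\frac{\sqrt{N'}\langle u,\hat\theta_i-\theta^*\rangle}{\sigma_u}=Z_i+R_i,\qquad Z_i=-\frac{\sqrt{N'}\langle u,A_*^{-1}\bar\xi_i\rangle}{\sigma_u},\qquad \mathbb ER_i^2=o(1/B).$$

The $Z_i$ are i.i.d. and centered. Given its pilot, each is a normalized sum of i.i.d. variables with bounded fourth moments, so $\mathbb EZ_i^4\le C$. Their variance tends to one because $n/N'\to1$, $\Delta\to0$ in probability, and $\Sigma$ is bounded with a fixed modulus of continuity at $\theta^*$.

Lyapunov's theorem gives $B^{-1/2}\sum_iZ_i\xrightarrow{D}\mathcal N(0,1)$. Chebyshev's inequality shows that the sample variance of the $Z_i$ tends to one in probability. Both $B^{-1/2}\sum_iR_i$ and $B^{-1}\sum_iR_i^2$ tend to zero in probability. Efficiency, coverage and length now follow from Slutsky's theorem.

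For the analytic class, use Remark 3.2 with $s=\lceil\frac14\log N\rceil$. Then $N^{1/s}\le\mathrm e^4$, so $d=o(N/\log^{12}N)$ implies $\kappa\to\infty$. ∎

### A.2 Details of Section 4: Lower Bounds

#### A.2.1 A perturbation near the root

Put $r=\frac1{20}\sqrt{d/N}$. Draw $\mu$ from $\mathcal N(0,I/(16d))$ conditioned on $|\mu|\le1/2$. For a smooth function $\varphi$, consider

$$F^0(\theta)=2(\theta-\mu),\qquad F^1(\theta)=2(\theta-\mu)-\nabla\varphi(\theta-\mu),$$

both with $\mathcal N(0,I)$ noise. This noise satisfies Assumptions 3.1(c) and 3.8.

Fix an estimator. Let $P_0$ and $P_1$ be the joint laws of $\mu$ and its transcript under the two maps. Let $\tilde P$ be the law obtained when $\nabla\varphi(x)$ is replaced by $\nabla\varphi(x)\mathbf 1\{|x|\ge r\}$. Let $H$ be the event that some query satisfies $|\theta-\mu|<r$. Finally, put

$$w=\sup_{|x|\ge r}|\nabla\varphi(x)|.$$

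**Lemma A.2.** *For $d\le N$,*

$$P_0(H)\le2N2^{-d},\qquad \mathrm{KL}(\tilde P\,\|\,P_0)\le Nw^2/2,\qquad \mathrm{TV}(P_1,\tilde P)\le\tilde P(H).$$

*If $d\ge N^{1/3}$ and $Nw^2$ stays bounded, then $\mathrm{TV}(P_1,\tilde P)\to0$.*

*Proof.* First use the unconditioned Gaussian prior and the map $F^0$. Before each query, the posterior of $\mu$ is an isotropic Gaussian with precision at most $16d+4N\le20N$. A ball has the largest posterior mass when it is centered at the posterior mean. By the chi-square Chernoff bound, every ball of radius $r$ has mass at most

$$\mathbb P(\chi_d^2\le d/20)\le(\mathrm e/20)^{d/2}\le2^{-d}.$$

Take a union bound over the queries. The event $|\mu|\le1/2$ has probability at least $3/4$ by Markov's inequality, so conditioning on it proves the first claim.

The second claim is the chain rule for Gaussian observations whose means differ by at most $w$. The third holds because $P_1$ and $\tilde P$ agree on the complement of $H$.

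Data processing applied to $\mathbf 1_H$ gives
$$\tilde P(H)\log\frac1{P_0(H)}\le\mathrm{KL}(\tilde P\,\|\,P_0)+\log2.$$
This proves the last claim. ∎

#### A.2.2 Hölder maps

Fix a smooth function $\chi$ that equals one on $[0,1/4]$ and zero on $[1,\infty)$. Let

$$\varphi(x)=a\,x_1\,\chi(|x|^2/r^2),\qquad 0<a\le c_sr^s,\tag{10}$$

where $c_s>0$ is sufficiently small, depending only on $s$.

The chain rule gives $\|D^{k+1}\varphi\|\le C_kar^{-k}$, with $C_k$ independent of $d$. Interpolating between $k=p$ and $k=p+1$ bounds the Hölder seminorm of order $s-p$ of $D^{p+1}\varphi$ by $C_sar^{-s}$. For small $c_s$, we also have $\|D^2\varphi\|\le1$ and $a\le r$. Thus $F^0,F^1\in\mathcal F_s$.

The root of $F^0$ is $\mu$. The root of $F^1$ is obtained by adding $a/2$ to the first coordinate of $\mu$. Both Jacobians at the root equal $2I$. Here $w=0$, so $\tilde P=P_0$ and

$$\mathrm{TV}(P_0,P_1)\le2N2^{-d}.\tag{11}$$

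*Proof of Theorem 4.1.* For the upper bound, apply Theorem 3.7 with $\varepsilon=1/2$, and use $\|A_*^{-1}\bar\xi\|_{\rm wk}\le L/\sqrt n$. If the hypotheses of that theorem fail, the claimed rate is bounded below by a constant depending on $s$ and $L$. In that case, output zero.

For the lower bound, first compare the maps $F^0$ with $\mu=0$ and $\mu=(1/(4\sqrt N),0,\dots,0)$. Their transcripts have KL divergence at most $1/8$. The two-point testing bound gives an error of at least $c/\sqrt N$.

This suffices if $d<\sqrt N$ or if $N$ is bounded. Otherwise, take $a=c_sr^s$ in (10). The right side of (11) is then at most $1/2$. Test $P_0$ against $P_1$ by checking whether $\hat\theta_1-\mu_1>a/4$, where the subscript denotes the first coordinate. The two error probabilities sum to at least $1/2$. Hence some instance has $|\hat\theta_1-\theta_1^*|\ge a/4$ with probability at least $1/4$. This gives the term $(d/N)^{s/2}$. ∎

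*Proof of Theorem 4.2(a).* Suppose $d/N^{1-1/s}$ is bounded away from zero along a subsequence. In (10), we can then take $a=a_0/\sqrt N$ for a fixed $a_0>0$.

Efficiency along every sequence of instances is uniform convergence in (2), so it passes to mixtures. The statistic
$$Z=2\sqrt N(\hat\theta_1-\mu_1)$$
would converge to $\mathcal N(0,1)$ under $P_0$ and to $\mathcal N(a_0,1)$ under $P_1$. This contradicts (11), whose right side tends to zero. ∎

#### A.2.3 Analytic maps

A nonzero analytic function cannot have compact support, so we use a decaying entire function. Let $\lambda=\frac14\log N$ and $0<a\le(\log N)/\sqrt N$. Define

$$\psi(\rho)=\frac1\rho\int_0^\rho\frac{\sin t}t\,dt=\int_0^1\!\!\int_0^1\cos(\rho tt')\,dt\,dt',\qquad \varphi(x)=a\,x_1\,\psi(\lambda|x|).$$

**Membership in the class.** Since $\psi$ is even and entire, $\varphi$ extends to an entire function on $\mathbb C^d$. For $z\in\mathbb C^d$, write $z\cdot z=\sum_iz_i^2$. Then

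$$\big(\operatorname{Im}\sqrt{z\cdot z}\big)^2=\frac{|z\cdot z|-\operatorname{Re}(z\cdot z)}2\le|\operatorname{Im}z|^2.$$

Consequently, $|\varphi|\le4a\mathrm e^\lambda$ within complex distance one of $\mathcal B_3$. Apply Cauchy's estimate in $k+1$ unit directions, each with radius $1/(k+1)$. On $\mathcal B_3$, this gives

$$\frac{\|D^{k+1}\varphi\|}{k!}\le4a\mathrm e^\lambda\frac{(k+1)^{k+1}}{k!}\le4a\mathrm e^{\lambda+1}6^k.$$

Since $a\mathrm e^\lambda\to0$ and $L\ge6$, the map $F^1$ satisfies the derivative and monotonicity conditions of $\mathcal F_{\rm an}$ for large $N$. Moreover, $DF^1=2I+o(1)$ uniformly.

The root is displaced from $\mu$ along the first axis by the solution $t$ of
$$2t=a\,\frac{\sin(\lambda t)}{\lambda t}.$$
Since $\lambda a\to0$, we have $t=(1+o(1))a/2$. In particular, the root lies in $\mathcal B_1$.

**Size away from the root.** Put $\rho=\lambda|x|$ and $\hat x=x/|x|$. The vector $\nabla\varphi(x)/a$ is the first column of

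$$\psi(\rho)I+\rho\psi'(\rho)\,\hat x\hat x^\top.$$

The eigenvalues of this matrix are $\psi(\rho)$ and $(\sin\rho)/\rho$. For $\rho>0$, both are continuous, strictly smaller than one in absolute value, and at most $2/\rho$ in absolute value. Hence

$$w\le\frac{2a}{\lambda r},\qquad\text{and}\qquad \limsup\frac wa<1\ \text{ whenever }\ \liminf\lambda r>0.\tag{12}$$

*Proof of Theorem 4.2(b).* Suppose $d\log^2N/N$ is bounded away from zero along a subsequence. Then so is $\lambda r$. Take $a=N^{-1/2}$.

For an efficient estimator, $Z=2\sqrt N(\hat\theta_1-\mu_1)$ converges to $\mathcal N(0,1)$ under $P_0$ and to $\mathcal N(1,1)$ under $P_1$. By Lemma A.2, it also converges to $\mathcal N(1,1)$ under $\tilde P$. Data processing and the joint lower semicontinuity of KL divergence give

$$\frac12\le\liminf\mathrm{KL}(\tilde P\,\|\,P_0)\le\frac12\limsup\frac{w^2}{a^2}.$$

This contradicts (12). ∎

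*Proof of Theorem 4.2(c).* Now $\lambda r\to\infty$. Take $a=\lambda r/(4\sqrt N)$, which is admissible because $r\le1$. By (12), $w\le1/(2\sqrt N)$. Lemma A.2 and Pinsker's inequality give

$$\mathrm{TV}(P_0,P_1)\le\frac14+o(1).$$

For each $\mu$, the first coordinates of the two roots differ by $(1+o(1))a/2$, and $\sqrt N\,a\to\infty$. If an estimator were uniformly $\sqrt N$-consistent, the test $\hat\theta_1-\mu_1>a/4$ would have vanishing error under both laws. This contradicts the bound on total variation. ∎
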